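# SPURIOUS CONCORDANCE OF SPARSE RISK SCORES: A SHARP BOUND AND THE LIMITS OF DETECTION AND PREDICTION

Claude

*Autonomous unpublished manuscript*

**Abstract:** A linear risk score built from $k$ of $p$ covariates can have a large C-statistic in a sample of size $n$ even if the response is independent of all of them. We determine how large, to first order, when $p/k\to\infty$, $\alpha=k\log(p/k)/n$ is bounded, and the response has a fixed nondegenerate distribution. An explicit function of $\alpha$ bounds the maximized C-statistic for every covariate distribution. The bound is attained by independent continuous covariates, with no moment conditions, and by weakly correlated normal covariates. For these designs it is also the exact minimax threshold for prediction in monotone index models. Above it, selection by the C-statistic followed by refitting recovers a fixed fraction of the best sparse concordance. Below it, no method recovers more than a vanishing fraction in the worst case. If also $\log k=o(\log p)$, the same level is the exact detection boundary, and the permutation test attains it.

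*Key words and phrases:* C-statistic; detection boundary; Kendall's tau; permutation test; spurious correlation; ultrahigh-dimensional predictors; variable selection.

## 1. Introduction

Genomic studies often choose a few markers from tens of thousands, combine them into a risk score, and judge the score by its C-statistic. Ma, Li, Lin and Li (2017) proposed using this measure to drive screening and selection as well, with thresholds set by permutation and model size set by a BIC-type penalty. Their proposal raises two questions. How much concordance can such a search produce from noise? How much true concordance is needed before any search can succeed?

The first question has been studied mainly for Pearson correlation, following Fan and Lv (2008). Fan, Shao and Zhou (2018) approximated the distribution of the largest correlation between noise and a combination of $k$ covariates, and Fan and Zhou (2016) treated likelihood ratios and least absolute deviations. These approximations need light tails, and need $k\log p$ to be below a small power of $n$. Beyond that range, Zhang (2017) gave a sharp bound for a single covariate and spherical noise. Gamarnik and Zadik (2022) studied the best least squares fit to noise with normal covariates and binary coefficients.

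For rank criteria, Han, Chen and Liu (2017) treated maxima of pairwise rank correlations. Heller *et al.* (2017) studied differences of C-statistics in fixed dimension. Fan, Han, Li and Zhou (2020) analyzed the maximum rank correlation estimator in increasing dimension, and Shi, Song and Lu (2021) gave sufficient penalties for a concordance information criterion. On the second question, sharp thresholds are known for sparse linear regression (Ingster, Tsybakov and Verzelen, 2010; Reeves, Xu and Zadik, 2019) and for generalized linear models with normal covariates (Luneau, Barbier and Macris, 2020). To our knowledge, neither question has been answered for the C-statistic of a sparse score.

In this paper we answer both with one function, $\psi$, throughout the range $p/k\to\infty$, $k\log(p/k)=O(n)$. The response may be continuous, binary, ordinal or a count.

First, $\psi$ bounds the spurious concordance under any dependence among the covariates. Second, the bound is exact for independent continuous covariates, whatever their distributions, and for the discrete and correlated normal designs in Condition (C.2) below. For these designs, when $k\log(p/k)/n$ has a positive limit, we also identify every pattern of rank dependence that selection can produce from noise. Third, for such designs with independent or normal covariates, $\psi$ is the minimax threshold for prediction. When $\log k=o(\log p)$ it is also the threshold for detection. In this sense no other selection criterion improves on the C-statistic, even by a constant factor.

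The main step is to construct index models that are as concordant as the bound allows but generate data resembling noise. For continuous covariates, a fixed point argument chooses the coefficients so that each covariate in turn adds the same amount of information about the response. This removes the need for normal approximation, and with it the need for moments.

Several ingredients come from earlier work. The extremal dependence is the Frank copula, which is known to be the limit of the Mallows model (Starr, 2009) and to minimize information at a given Kendall's tau (Sukeda and Sei, 2025). Our divergence bound is a form of the soft covering lemma (Wyner, 1975; Steinberg, 1998; Hayashi, 2006). Choosing one column per block, with weights that equalize information, appears in Gaussian sparse regression codes (Venkataramanan, Sarkar and Tatikonda, 2014). Completing a lower bound by concentration goes back to Frieze (1990).

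The article is organized as follows. Section 2 determines the maximum spurious C-statistic. Section 3 gives the thresholds for detection and prediction. Section 4 describes a one-pass search, and Section 5 reports numerical values. Section 6 concludes. All proofs are in the Supplementary Materials at the end.

## 2. The Maximum Spurious C-Statistic

Let $(Y_i,\mathbf X_i)$, $i=1,\dots,n$, be independent and identically distributed, with $Y_i\in\mathbb R$ and $\mathbf X_i\in\mathbb R^p$. The integers $p,k$ and the law of $\mathbf X$ may depend on $n$. Define

$$\tau_n(\beta)=\binom n2^{-1}\sum_{i<j}\operatorname{sgn}(Y_i-Y_j)\operatorname{sgn}(\mathbf X_i^T\beta-\mathbf X_j^T\beta),\qquad \tau(\beta)=E\tau_n(\beta).$$

With tied scores given half credit, the C-statistic equals $1/2+\tau_n(\beta)/(2d_n)$, where $d_n$ is the proportion of pairs with $Y_i\ne Y_j$. We therefore work with

$$T_n=\max_{\|\beta\|_0\le k}\tau_n(\beta),\qquad \tau^*=\sup_{\|\beta\|_0\le k}\tau(\beta),\qquad \alpha_n=\frac{k\log(p/k)}n ,$$

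where $\|\beta\|_0$ counts the nonzero entries of $\beta$.

### 2.1. The Spurious Level

Let $F$ be the distribution of $Y$. Let $\pi_1,\pi_2,\dots$ be the masses of its atoms, if any, and put $d=1-\sum_r\pi_r^2$. With $g(x)=\log(\sinh x/x)$ and $g(0)=0$, define

$$\Lambda(t)=\int_0^1g(tx)\,dx-\sum_r\int_0^{\pi_r}g(tx)\,dx,\qquad \psi(\alpha)=2\inf_{t>0}\frac{\alpha+\Lambda(t)}t. \tag{2.1}$$

On the scale of the C-statistic, the spurious level is $1/2+\psi(\alpha_n)/(2d)$. As $\alpha\to0$,

$$\psi(\alpha)\sim\tfrac23\Big\{2\alpha\Big(1-\sum_r\pi_r^3\Big)\Big\}^{1/2}. \tag{2.2}$$

We also need a sample version. Let $n_1,n_2,\dots$ be the sizes of the groups of equal responses, and put $\Gamma_m(u)=\sum_{j=1}^m\{g(ju)-g(u)\}$. Set

$$\Lambda_n(t)=\frac1n\Big\{\Gamma_n(t/n)-\sum_r\Gamma_{n_r}(t/n)\Big\},\qquad \psi_n(\alpha)=\frac{2n}{n-1}\inf_{t>0}\frac{\alpha+\Lambda_n(t)}t.$$

### 2.2. A Bound for Arbitrary Covariates

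Our asymptotic statements use the following condition.

(C.1) $F$ is fixed and is not a point mass, $p/k\to\infty$, and $\alpha_n$ is bounded.

The sparsity $k$ may be fixed or diverge, and $p$ may be exponential in $n$.

**Theorem 1.** *(1) Fix any covariate values and responses, and permute the responses uniformly at random. There is an absolute constant $K$ such that, for all $x>0$ and $\ell=k\log(ep/k)+x$,*

$$\Pr\Big\{T_n>\psi_n\Big(\frac{\ell+Kk\log(e\ell/k)}n\Big)+K\sqrt{k/n}\Big\}\le3e^{-x}.$$

*(2) If (C.1) holds and $Y$ is independent of $\mathbf X$, then $\Pr\{T_n\le(1+\epsilon)\psi(\alpha_n)\}\to1$ for every $\epsilon>0$, uniformly over the law of $\mathbf X$.*

### 2.3. Sharpness of the Bound

A matching lower bound needs some condition, since all $p$ covariates could be equal. We assume the following.

(C.2) There is a set of $p'$ covariates, with $\log(p'/k)/\log(p/k)\to1$, for which one of the following holds:

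- (a) they are independent and have continuous distribution functions;
- (b) they are independent and identically distributed, and $k\Pr(X_{1j}\ne X_{2j})\to\infty$;
- (c) they are jointly normal, and the largest eigenvalue of their correlation matrix is $(p/k)^{o(1)}$.

In (a), each covariate may have its own distribution and need not have a mean. Case (b) includes binary covariates with a fixed success probability when $k\to\infty$. The remaining covariates are unrestricted. For example, (a) allows arbitrary dependence among continuous covariates within independent blocks of size $(p/k)^{o(1)}$.

**Theorem 2.** *If (C.1) and (C.2) hold and $Y$ is independent of $\mathbf X$, then $T_n/\psi(\alpha_n)\to1$ in probability.*

Linear combinations are not invariant under monotone transformations of the separate covariates, so $T_n$ need not be distribution-free when $k\ge2$. Theorem 2 shows that it is so to first order under (C.2). It also shows that a penalty of the usual order $\alpha_n$ cannot offset the fit to pure noise when $\alpha_n\to0$.

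The next result covers other rank criteria. Let $R_i(\beta)$ be the rank of $\mathbf X_i^T\beta$, with ties broken by subject number. Let $\mu_{n,\beta}$ be the empirical law of the pairs $(Y_i,R_i(\beta)/n)$. Let $\mathcal I_\alpha$ be the set of laws of pairs $(Y,V)$ such that $Y\sim F$, $V$ is uniform on $[0,1]$, and their mutual information is at most $\alpha$. Distances between laws are taken in the bounded Lipschitz metric.

**Theorem 3.** *Under the conditions of Theorem 2, suppose $\alpha_n\to\alpha>0$. Then the Hausdorff distance between $\{\mu_{n,\beta}:\|\beta\|_0\le k\}$ and $\mathcal I_\alpha$ tends to zero in probability.*

Selection from noise can therefore imitate exactly those patterns of dependence that carry at most $\alpha$ units of information. The spurious maximum of any weakly continuous criterion converges to its maximum over $\mathcal I_\alpha$.

## 3. Detection and Prediction Based on the Maximized C-Statistic

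We now allow $Y$ to depend on $\mathbf X$. By a monotone index model we mean the following.

(C.3) For some $\beta_0\in\mathbb R^p$, the law of $Y$ given $\mathbf X$ is $F_z$ with $z=\mathbf X^T\beta_0$, where $\{F_z:z\in\mathbb R\}$ is stochastically nondecreasing in $z$.

Fix the marginal laws of $Y$ and $\mathbf X$. Let $\mathcal P_n(s)$ be the set of joint laws with these marginals that satisfy (C.3) and have $\tau^*\ge s$. The lower bounds below allow a procedure to know both marginals. Under (C.2)(a) or (b), they hold even if $\beta_0$ is required to be $k$-sparse.

### 3.1. The Permutation Test

For fixed $\gamma\in(0,1)$, the permutation test rejects independence when $T_n$ exceeds the $1-\gamma$ quantile of its permutation distribution. Its size is at most $\gamma$.

**Theorem 4.** *(Detection boundary) Assume (C.1), and fix $\epsilon\in(0,1)$.*

*(1) The power of the permutation test tends to one uniformly over all joint laws with $Y\sim F$ and $\tau^*\ge(1+\epsilon)\psi(\alpha_n)$.*

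*(2) If (C.2) holds and $\log k=o(\log p)$, then every test of size at most $\gamma$ has worst-case power at most $\gamma+o(1)$ over $\mathcal P_n\{(1-\epsilon)\psi(\alpha_n)\}$.*

Part (1) needs neither a model nor a condition on the covariates. Under (C.1), the restriction $\log k=o(\log p)$ holds automatically whenever $p$ grows faster than every power of $n$.

### 3.2. Selection and Prediction

Hold out $n'=\lceil n/\sqrt{\log(p/k)}\rceil$ subjects. Maximize the C-statistic of the other subjects over $k$-sparse vectors, and let $\widehat J$ be a set of size $k$ containing the support of a maximizer. Let $\widehat\beta$ maximize the C-statistic of the held-out subjects over vectors supported on $\widehat J$.

For any score $\widehat s:\mathbb R^p\to\mathbb R$ computed from the data, linear or not, let $\tau(\widehat s)$ be the conditional mean of $\operatorname{sgn}(Y-Y')\operatorname{sgn}\{\widehat s(\mathbf X)-\widehat s(\mathbf X')\}$ for two new subjects.

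**Theorem 5.** *(Prediction boundary) Assume (C.1), and fix $\epsilon\in(0,1)$.*

*(1) Suppose the $p$ covariates are independent, or are jointly normal with any covariance. There is $c>0$ such that, for all large $n$, $E\tau(\widehat\beta)\ge c\,\tau^*$ under every law in $\mathcal P_n\{(1+\epsilon)\psi(\alpha_n)\}$.*

*(2) If (C.2) holds, then*

$$\sup_{\widehat s}\ \inf_{P\in\mathcal P_n\{(1-\epsilon)\psi(\alpha_n)\}}E_P\,\tau(\widehat s)=o\{\psi(\alpha_n)\}.$$

Part (2) applies to every method, with or without screening, and has no further restriction on $k$. For designs covered by both parts, the concordance that noise produces in the sample is exactly the concordance needed to guarantee that a fixed fraction of it can be learned.

## 4. A One-Pass Algorithm

One might hope that a stepwise search overfits much less than an exhaustive one. In general it does not.

**Theorem 6.** *Assume (C.1) and $\log k=o(\log p)$. Let the covariates be independent with a common continuous distribution, and independent of $Y$. For each $\epsilon\in(0,1)$ there is a randomized procedure, depending on the two marginal laws, that reads the responses and then reads each covariate column once, accepting or discarding it irrevocably. It returns a $k$-sparse $\widetilde\beta$ with*

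$$\Pr\{\tau_n(\widetilde\beta)\ge(1-\epsilon)\psi(\alpha_n)\}\to1.$$

The procedure splits the columns into $k$ blocks and takes one from each by rejection sampling. The coefficients are fixed before the data are seen. Details are in Section S6.

## 5. Numerical Values and a Myeloma Study

Table 1 evaluates (2.1).

*Table 1: The spurious C-statistic $1/2+\psi(\alpha)/(2d)$.*

| $\alpha$ | 0.05 | 0.10 | 0.20 | 0.50 |
|---|---|---|---|---|
| Continuous response | 0.60 | 0.65 | 0.70 | 0.80 |
| Balanced binary response | 0.68 | 0.75 | 0.84 | 0.98 |

The myeloma study of Ma *et al.* (2017) has $n=136$, $p=44{,}280$, $k=10$ and three response classes, so $\alpha_n\approx0.62$. For classes of equal size, (2.1) gives a spurious level near $0.95$. The reported C-statistic, from cross-validation of the coefficients with the selected genes held fixed, is $0.84$.

This does not show that the genes are spurious. Our formula is asymptotic, expression levels are dependent, and the reported value is not a sample maximum. The comparison does suggest that a validation at these dimensions should repeat the selection step.

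## 6. Discussion

Under the stated design conditions, one explicit function gives the spurious C-statistic of a sparse score and the thresholds for detection and prediction. The results are first order and do not give the limiting fluctuations of $T_n$. They do not determine the spurious gain from adding noise variables to an already informative score. The procedures of Section 3 use exhaustive search, and we do not know whether polynomial-time methods reach the same thresholds.

## Supplementary Materials

Throughout, $K$ and $c$ are positive constants. Except in Lemma 2, they may depend on $F$, $\epsilon$, the bound on $\alpha_n$ and the density bound $B$ used below. A prime on a random variable denotes an independent copy. We write $P_0$ for the product of the marginals of $Y$ and $\mathbf X$, $E_0$ for its expectation, and $\mathrm{KL}$ for Kullback–Leibler divergence.

We use the bounded differences inequality in the following form (Boucheron, Lugosi and Massart, 2013, Chapters 4 and 6). Suppose a statistic $D$ changes by at most $b/n$ when one subject is replaced. Then $\log E_0e^{u(D-E_0D)}\le u^2b^2/(8n)$, and for every law $Q$ of the sample,

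$$|E_QD-E_0D|\le b\{\mathrm{KL}(Q\|P_0^n)/(2n)\}^{1/2}. \tag{S.1}$$

### S1. Proof of Theorem 1

**Lemma 1.** *We have $\psi\le d$, and $\psi(a\alpha)\le a\psi(\alpha)$ for $a\ge1$. Relation (2.2) holds. For each finite $a_0$, $\psi(\alpha)\asymp\sqrt\alpha$ on $(0,a_0]$, and almost surely*

$$\limsup_n\sup_{0<\alpha\le a_0}\psi_n(\alpha)/\psi(\alpha)\le1.$$

*Proof.* The function $g$ is strictly increasing on $[0,\infty)$ and satisfies $g(x)\le\min(x,x^2/6)$. It is asymptotic to $x^2/6$ at zero and to $x$ at infinity. Since $\Lambda(t)=\int_0^1\{g(tx)-\sum_r\pi_rg(t\pi_rx)\}dx$, we get $\Lambda(t)>0$ for $t>0$, and

$$\Lambda(t)/t^2\to\Big(1-\sum_r\pi_r^3\Big)/18\quad(t\to0),\qquad \Lambda(t)/t\to d/2\quad(t\to\infty).$$

In particular $\Lambda(t)\asymp\min(t,t^2)$. The assertions about $\psi$ alone follow.

Comparison with Riemann sums gives $|n^{-1}\Gamma_m(t/n)-\int_0^{m/n}g(tx)dx|\le Kt^2m/n^2$. Almost surely, responses outside the atoms are untied, and the counts at the atoms satisfy $\sum_r|n_r/n-\pi_r|\to0$. Hence $\sup_{t>0}|\Lambda_n(t)-\Lambda(t)|/t^2\to0$, and $\Lambda_n/\Lambda\to1$ uniformly on each interval $(0,t_0]$.

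By (S.2) below, $\Lambda_n$ is convex. So $\Lambda$ is convex and $\Lambda(t)/t$ is nondecreasing. Restricting the infimum in (2.1) to $t\le t_0$ therefore increases $\psi(\alpha)$ by at most $2\alpha/t_0\le K\psi(\alpha)/t_0$. Let $n\to\infty$ and then $t_0\to\infty$. ∎

Under (C.1), Lemma 1 gives $\sqrt{k/n}=o\{\psi(\alpha_n)\}$. We use this repeatedly.

**Lemma 2.** *In the setting of Theorem 1(1), fix a set $J$ of $k$ covariates. There is an absolute constant $K$ such that, for $\ell\ge k$,*

$$\Pr\Big\{\max_{\operatorname{supp}\beta\subset J}\tau_n(\beta)>\psi_n\Big(\frac{\ell+Kk\log(e\ell/k)}n\Big)+K\sqrt{k/n}\Big\}\le3e^{-\ell}.$$

*Proof.* Fix $\beta$ with untied scores, and put $S=\binom n2\tau_n(\beta)$. If the responses are also untied, $S$ is a sum of independent variables uniform on $\{1-j,3-j,\dots,j-1\}$, $j\le n$. Its cumulant generating function is then $\Gamma_n$. In general, breaking the response ties at random adds to $S$ independent sums of this kind, one for each group. This gives the classical identity

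$$\log Ee^{tS/n}=n\Lambda_n(t). \tag{S.2}$$

If the scores have ties, $S$ is the conditional mean of the statistic obtained by breaking them at random. Jensen's inequality then gives (S.2) with $\le$. By Chernoff's bound,

$$\Pr\{\tau_n(\beta)>\psi_n(a)\}\le e^{-na}. \tag{S.3}$$

Put $b_{ij}(\beta)=\operatorname{sgn}(\mathbf X_i^T\beta-\mathbf X_j^T\beta)$. For two vectors $\beta,\theta$, let

$$\rho^2(\beta,\theta)=\binom n2^{-1}\sum_{i<j}\{b_{ij}(\beta)-b_{ij}(\theta)\}^2,\qquad c_i=\sum_j|b_{ij}(\beta)-b_{ij}(\theta)|.$$

Exchanging the responses of subjects $i$ and $l$ changes $\binom n2\{\tau_n(\beta)-\tau_n(\theta)\}$ by at most $2(c_i+c_l)$. Reveal the permuted responses in decreasing order of $c_i$. Two outcomes at subject $i$ can be coupled by one exchange with a later subject, so the martingale increment is at most $4c_i$ in absolute value. Also $\sum_ic_i^2\le n^3\rho^2$. Azuma's inequality shows that the centered process $\tau_n$ has sub-Gaussian increments for the metric $K\rho/\sqrt n$.

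Homogeneous halfspaces in $\mathbb R^k$ have VC dimension $k$. Hence, for $\eta\le1$, the vectors supported on $J$ have an $\eta$-net in $\rho$ of size $N\le(4/\eta)^{Kk}$ (Vershynin, 2018, Theorem 8.3.18). Take $\eta^2=k/\ell$ and $\ell'=\ell+\log N$. Then $\ell'\le\ell+Kk\log(e\ell/k)\le K\ell$.

By (S.3), $\tau_n\le\psi_n(\ell'/n)$ on the whole net, except with probability $e^{-\ell}$. By the tail form of Dudley's inequality (Vershynin, 2018, Theorem 8.1.6), the oscillation of $\tau_n$ on one $\eta$-ball is at most

$$Kn^{-1/2}(\sqrt k+\eta\sqrt{\ell'})\le K\sqrt{k/n},$$

except with probability $2e^{-\ell'}$. Sum over the $N$ balls. ∎

Theorem 1(1) follows by summing over the at most $(ep/k)^k$ sets $J$. For part (2), condition on the covariates and the unordered responses, take $x=\epsilon n\alpha_n/2$, and apply Lemma 1. ∎

### S2. The Extremal Dependence

Call a bounded function $f(y,v)\ge0$ on $\mathbb R\times[0,1]$ *admissible* if it is continuous in $v$ and $\int f(y,v)dv=\int f(y,v)dF(y)=1$. It is the density, with respect to $dF\,dv$, of a pair $(Y,V)$ with mutual information $I(f)=\iint f\log f\,dF\,dv$.

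**Lemma 3.** *For $t>0$ there is an admissible $f_t$ with $|\log f_t|\le2t$, under which $Y$ is stochastically nondecreasing in $V$ and*

$$\tau_{(t)}:=E\{\operatorname{sgn}(Y-Y')\operatorname{sgn}(V-V')\}=2\Lambda'(t),\qquad I(f_t)=t\Lambda'(t)-\Lambda(t).$$

*For each $\epsilon\in(0,1)$ there is $t_0$ such that, for every $\alpha>0$, some $t\in(0,t_0]$ satisfies*

$$I(f_t)\le(1-\epsilon)\alpha,\qquad \tau_{(t)}\ge(1-\epsilon)\psi(\alpha). \tag{S.4}$$

*Proof.* Put $w(u)=1-e^{-2tu}$. Let $(U,V)$ have the Frank copula

$$\mathcal C(u,v)=-\frac1{2t}\log\Big\{1-\frac{w(u)w(v)}{w(1)}\Big\},$$

and set $Y=F^{-1}(U)$. The derivative

$$\partial_v\mathcal C(u,v)=\frac{w(u)\{1-w(v)\}}{w(1)-w(u)w(v)}$$

is nonincreasing in $v$, which gives the stochastic monotonicity.

Write $a=F(y-)$ and $b=F(y)$. The density of $(Y,V)$ is $f_t(y,v)=\{\partial_v\mathcal C(b,v)-\partial_v\mathcal C(a,v)\}/(b-a)$, read as a derivative when $a=b$. Put

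$$h_t(y,v)=E\{\operatorname{sgn}(y-Y)\operatorname{sgn}(v-V)\}=2\mathcal C(a,v)+2\mathcal C(b,v)-2v-a-b+1.$$

Substituting $w(1)-w(u)w(v)=w(1)e^{-2t\mathcal C(u,v)}$ gives

$$\log f_t(y,v)=t\,h_t(y,v)+g\{t(b-a)\}-g(t). \tag{S.5}$$

Thus $|\log f_t|\le2t$. Since $(t\Lambda)'=g(t)-\sum_r\pi_rg(t\pi_r)$, integrating (S.5) against $f_t$ gives

$$I(f_t)=t\tau_{(t)}-(t\Lambda)'. \tag{S.6}$$

Let a dot denote differentiation in $t$. The function $\dot f_t$ is bounded, locally uniformly in $t>0$, and $\int\dot f_t\,dv=0$ for each $y$. Also $\dot\tau_{(t)}=2\iint\dot f_th_t$. By (S.5), the derivative of $I(f_t)$ is $\iint\dot f_t\log f_t=t\dot\tau_{(t)}/2$. Comparing this with the derivative of (S.6) yields $(t^2\tau_{(t)})'=2(t^2\Lambda')'$. Integration from zero proves both formulas.

The formulas give $\tau_{(t)}=2\{I(f_t)+\Lambda(t)\}/t$. Hence $\tau_{(t)}\ge\psi\{I(f_t)\}$ and $\tau_{(t)}\ge2\Lambda(t)/t$. Choose $t_0$ with $\tau_{(t_0)}\ge(1-\epsilon)d$. If $I(f_{t_0})\le(1-\epsilon)\alpha$, take $t=t_0$. Otherwise choose $t<t_0$ with $I(f_t)=(1-\epsilon)\alpha$, by continuity. In both cases Lemma 1 gives (S.4). ∎

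### S3. Index Models That Resemble Noise

Let $f$ be admissible, and let $W_1,\dots,W_k$ be independent. For $a$ in the unit simplex, let $H_a$ be the distribution function of $Z=a^TW$. Put $V_a=H_a(Z-)+\zeta\{H_a(Z)-H_a(Z-)\}$, where $\zeta$ is an independent uniform variable. Then $V_a$ is uniform.

Draw $Y$ with conditional density $f(\cdot,V_a)$ with respect to $F$. For $A\subset[k]=\{1,\dots,k\}$, the density of $(Y,W_A)$ with respect to the product of its marginals is

$$f_A(y,W_A)=E\{f(y,V_a)\mid W_A\}.$$

The mutual information of $Y$ and $W_A$ is $I(Y;W_A)=E_0f_A\log f_A$.

**Lemma 4.** *If the $W_j$ have continuous distributions, there is $a$ for which every increment $\Delta_j=I(Y;W_{[j]})-I(Y;W_{[j-1]})$ equals $I(f)/k$. For this $a$,*

$$I(Y;W_A)\le|A|\,I(f)/k\quad\text{for all }A\subset[k]. \tag{S.7}$$

*If the $W_j$ are identically distributed, continuous or not, (S.7) holds with equal weights.*

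*Proof.* In the continuous case every $H_a$ is continuous. If $a_m\to a$, then $H_{a_m}\to H_a$ uniformly by Pólya's theorem, so $V_{a_m}\to V_a$ almost surely. By bounded convergence each $\Delta_j$ is continuous in $a$. Moreover $\sum_j\Delta_j=I(f)$, and $\Delta_j=0$ whenever $a_j=0$. Hence each $a$ lies in the closed set $\{\Delta_j\ge I(f)/k\}$ for some $j$ with $a_j>0$.

The Knaster–Kuratowski–Mazurkiewicz lemma says that $k$ closed subsets of the simplex with this covering property have a common point. At that point all $\Delta_j$ equal $I(f)/k$. By independence of the $W_j$ and the chain rule,

$$I(Y;W_A)=\sum_{j\in A}I(W_j;Y,W_{A\cap[j-1]})\le\sum_{j\in A}I(W_j;Y,W_{[j-1]})=\sum_{j\in A}\Delta_j.$$

In the identically distributed case, $I(Y;W_A)$ depends only on $|A|$. The increments $\Delta_j=I(W_j;Y,W_{[j-1]})$ are nondecreasing by symmetry, and their sum is at most $I(f)$ by data processing. This gives (S.7). ∎

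**Lemma 5.** *Assume (C.1) and (C.2), and fix $\epsilon\in(0,1)$ and $B\ge1$. Let $f=f^{(n)}$ be admissible, with $f\le B$ and $I(f)\le(1-\epsilon)\alpha_n$. There is a finite family of $k$-sparse vectors $\beta_J$ and uniform variables $V_J$, defined jointly with $\mathbf X$, with the following properties. Let $P_J$ be the law of $(Y,\mathbf X)$ when $Y$ has density $f(\cdot,V_J)$ with respect to $F$ given $(\mathbf X,V_J)$.*

*(i) $\max_J\Pr\{\operatorname{sgn}(V_J-V_J')\ne\operatorname{sgn}(\mathbf X^T\beta_J-\mathbf X'^T\beta_J)\}\to0$.*

*(ii) If $Y$ is stochastically nondecreasing in $V$ under $f$, then $P_J$ satisfies (C.3), with $\beta_0=\beta_J$ in cases (a) and (b).*

*(iii) Let $\bar P_m$ be the uniform mixture of the laws $P_J^m$. For large $n$ and all $m\le(1+c)n$,*

$$\kappa_m:=\mathrm{KL}(\bar P_m\|P_0^m)\le Kk(p/k)^{-c}.$$

*Proof. Step 1: construction.* In cases (a) and (b), let $W_1,\dots,W_{p'}$ be the independent covariates.

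In case (c), standardize the normal covariates and let $\Sigma$ be their correlation matrix. We use the paving theorem of Marcus, Spielman and Srivastava (2015): for a symmetric matrix $S$ with zero diagonal and $0<\eta<1$, the indices split into at most $K\eta^{-4}$ sets whose principal submatrices have norm at most $\eta\|S\|$.

Apply it to $\Sigma-I$ with $\eta=\delta/\|\Sigma\|$ and $\delta=1/\log(p/k)$, and keep the largest set. Its size, again called $p'$, satisfies $\log(p'/k)\sim\log(p/k)$. Its correlation matrix is within $\delta$ of $I$. These covariates can thus be written as $\sqrt{1-\delta}\,W+\xi$, where $W$ is standard normal and $\xi$ is an independent normal vector. Given these covariates, take $W$ conditionally independent of the others.

In all cases, form $k$ disjoint blocks of $M=\lfloor p'/k\rfloor$ indices. Let $J$ range over the $M^k$ ways of choosing one index from each block. Give the chosen indices the weights of Lemma 4, with equal weights in cases (b) and (c). This defines $\beta_J$, and we let $V_J$ be the corresponding variable $V_a$ built from $W_J$.

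*Step 2: properties (i) and (ii).* In case (a), the probability in (i) is zero. In case (b), it is at most the largest atom of $\sum_{j\in J}W_j$. The Kolmogorov–Rogozin inequality bounds this atom by $K\{k\Pr(W_1\ne W_1')\}^{-1/2}\to0$. In case (c), $\sum_JW_j$ and $\sum_JX_j$ are jointly normal with correlation at least $\{(1-\delta)/(1+\delta)\}^{1/2}\to1$. This proves (i).

Property (ii) is immediate in cases (a) and (b). In case (c), $\sum_JW_j$ is a linear function of the standardized covariates plus a variable independent of $\mathbf X$. Averaging over that variable preserves stochastic monotonicity.

*Step 3: a moment bound.* For $0\le x\le B$ and $0<\lambda\le1$,

$$x^{1+\lambda}-1-(1+\lambda)(x-1)\le\lambda(1+\lambda)B^\lambda(x\log x-x+1).$$

Indeed, both sides and their first derivatives vanish at $1$, and the second derivatives are ordered. So every random variable $r\in[0,B]$ with mean one satisfies

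$$\log Er^{1+\lambda}\le\lambda(1+\lambda)B^\lambda E(r\log r). \tag{S.8}$$

Choose $\lambda,c>0$ with $(1+c)(1+\lambda)B^\lambda(1-\epsilon)<1-\epsilon/2$. For a set $A$ of blocks, let $L_{J,A}$ be the product over the $m$ subjects of the density $f_A$ built from $W_J$. Since $\log M\sim\log(p/k)$, (S.7) and (S.8) give, for large $n$,

$$E_0L_{J,A}^{1+\lambda}\le M^{\lambda(1-\epsilon/2)|A|}\quad\text{for all }J,A. \tag{S.9}$$

*Step 4: the divergence.* By data processing we may suppose that $W$ is observed. The likelihood ratio of $P_J^m$ is then $L_J=L_{J,[k]}$, and $\kappa_m$ is at most the average over $J$ of $E_J\log(M^{-k}\sum_{J'}L_{J'})$.

Fix $J$, and condition on the responses and the columns $W_J$. The other columns of $W$ keep their null law. If $J'$ agrees with $J$ exactly on the blocks in $A$, the conditional mean of $L_{J'}$ is $L_{J',A}$. Such $J'$ make up a fraction at most $M^{-|A|}$ of all choices. Let $\bar L_A$ be the average of $L_{J',A}$ over them. Jensen's inequality, used twice, and the subadditivity of $x^\lambda$ give

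$$E_J\log\Big(M^{-k}\sum_{J'}L_{J'}\Big)\le E_J\log\sum_AM^{-|A|}\bar L_A\le\frac1\lambda\log\sum_AM^{-\lambda|A|}E_J\bar L_A^\lambda.$$

The variable $\bar L_A$ depends only on the responses and on the columns of $J$ in the blocks $A$. By Hölder's and Minkowski's inequalities under $P_0^m$, and (S.9),

$$E_J\bar L_A^\lambda=E_0L_{J,A}\bar L_A^\lambda\le\|L_{J,A}\|_{1+\lambda}\|\bar L_A\|_{1+\lambda}^\lambda\le M^{\lambda(1-\epsilon/2)|A|}.$$

Summing over $A$ yields $\kappa_m\le\lambda^{-1}k\log(1+M^{-\lambda\epsilon/2})$, which proves (iii). ∎

Now apply Lemma 5 to the density $f_t$ of (S.4), with $\alpha=\alpha_n$ and with $\epsilon/2$ in place of $\epsilon$. Since $|f_t-1|\le Kt$, the conditional mean of $\operatorname{sgn}(Y-Y')$ given $(\mathbf X,V_J,\mathbf X',V_J')$ is at most $Kt$ in absolute value. Property (i) then gives $\tau(\beta_J)\ge\tau_{(t)}-o(t)$ under $P_J$. Also $\tau_{(t)}\ge2\Lambda(t)/t\ge ct$. Thus, for large $n$ and every $J$,

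$$\tau(\beta_J)\ge(1-\epsilon)\psi(\alpha_n)\ \text{ under }P_J,\qquad P_J\in\mathcal P_n\{(1-\epsilon)\psi(\alpha_n)\}. \tag{S.10}$$

### S4. Proofs of Theorems 2 and 3

*Proof of Theorem 2.* Replacing one subject changes $T_n$ by at most $4/n$. By (S.10), the mean of $T_n$ under $\bar P_n$ is at least $(1-\epsilon)\psi(\alpha_n)$. By (S.1) and Lemma 5(iii),

$$E_0T_n\ge(1-\epsilon)\psi(\alpha_n)-o(\sqrt{k/n}).$$

Under the null law, $T_n-E_0T_n=O_p(n^{-1/2})$. Both error terms are negligible relative to $\psi(\alpha_n)$. Since $\epsilon$ is arbitrary, Theorem 1(2) completes the proof. ∎

*Proof of Theorem 3.* We first show that every $\mu_{n,\beta}$ is close to $\mathcal I_\alpha$. Let $\mathcal K$ be the compact set of laws with divergence at most $\alpha$ from $dF\,dv$. Condition on the covariates and fix $\beta$. Then $\mu_{n,\beta}$ is distributed as the empirical law of $(Y_i,\operatorname{rank}(U_i)/n)$, where the $U_i$ are independent uniform variables, independent of the responses.

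Fix $\eta\in(0,1)$. The event $\max_i|U_{(i)}-i/n|\le\eta$ is independent of the ranks and the responses, and has probability at least $1/2$ for large $n$. On this event, the law above is within $\eta$ of the empirical law of $(Y_i,U_i)$. Sanov's theorem for the closed set $\{\operatorname{dist}(\cdot,\mathcal K)\ge\eta\}$ therefore gives $c_\eta>0$ such that, for large $n$,

$$\Pr\{\operatorname{dist}(\mu_{n,\beta},\mathcal K)\ge2\eta\}\le e^{-n(\alpha+c_\eta)}.$$

The $\eta$-nets of Lemma 2 contain at most $e^{n\alpha+o(n)}$ points over all supports. Moreover

$$\operatorname{dist}(\mu_{n,\beta},\mu_{n,\theta})\le n^{-2}\sum_i|R_i(\beta)-R_i(\theta)|\le\rho^2(\beta,\theta).$$

Hence all $\mu_{n,\beta}$ are within $o_p(1)$ of $\mathcal K$. Their marginals do not depend on $\beta$ and converge to $F$ and the uniform law. By compactness, they are all within $o_p(1)$ of $\mathcal I_\alpha$.

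Conversely, let $\mu$ have an admissible density $f$ with $I(f)<\alpha$. Put $D=\min_{\|\beta\|_0\le k}\operatorname{dist}(\mu_{n,\beta},\mu)$, and apply Lemma 5 to $f$. Property (i) and the law of large numbers show that the mean of $D$ under $\bar P_n$ tends to zero. Replacing one subject moves one atom and changes each other rank by at most one, so it changes $D$ by at most $3/n$. Since $\kappa_n=o(n)$, (S.1) gives $E_0D\to0$.

Such laws $\mu$ are dense in $\mathcal I_\alpha$. To see this, run a reflected Brownian motion in $[0,1]$ from $V$ for a short time. The result has an admissible density and no more information. Mixing with a small amount of the product law then makes the information strictly less than $\alpha$. As $\mathcal I_\alpha$ is compact, finitely many such $\mu$ approximate it to any accuracy. ∎

### S5. Proofs of Theorems 4 and 5

*Proof of Theorem 4.* Apply Theorem 1(1) with $x=\log(3/\gamma)$, and then Lemma 1. With probability tending to one, the permutation quantile is at most $(1+\epsilon/2)\psi(\alpha_n)$. The event that ensures this depends only on the responses. Evaluating $\tau_n$ at a fixed near-maximizer of $\tau$ gives $T_n\ge\tau^*-O_p(n^{-1/2})$, uniformly in the joint law. This proves (1).

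If $\log k=o(\log p)$, Lemma 5(iii) gives $\kappa_n\to0$. Pinsker's inequality and (S.10) prove (2). ∎

*Proof of Theorem 5(2).* Use the family in (S.10). By the chain rule, $\kappa_{m+1}-\kappa_m$ is the expected divergence from $P_0$ of the conditional law of subject $m+1$ given the first $m$, under the mixture. Dropping the first subject from the conditioning cannot increase this quantity. By exchangeability, $\kappa_m$ is therefore convex in $m$. Comparing with $m=\lfloor(1+c)n\rfloor$ gives

$$\mathrm{KL}(\bar P_{n+2}\|\bar P_n\otimes P_0^2)=\kappa_{n+2}-\kappa_n\le\frac{2\kappa_m}{m-n}=o(k/n).$$

Under $\bar P_n\otimes P_0^2$, the signed concordance of any $\widehat s$ on the last two subjects has mean zero. By Pinsker's inequality, the average over $J$ of $E_J\tau(\widehat s)$ is $o(\sqrt{k/n})$, uniformly in $\widehat s$. ∎

*Proof of Theorem 5(1).* Write $\psi=\psi(\alpha_n)$, and let $\eta>0$ be a constant chosen below. Let $\widetilde Y$ be a nondecreasing function of $Y$ with a finite number $L$ of values, such that $\Pr(\widetilde Y=\widetilde Y',Y\ne Y')\le\eta$. Cutting at a fine grid of quantiles, with each cut point a cell of its own, achieves this. Call a set $J$ of size $k$ *weak* if the law of $(\widetilde Y,\mathbf X_J)$ is within $\eta$, in total variation, of the product of its marginals.

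*Step 1: weak sets.* We show that, with probability tending to one uniformly in the joint law,

$$\tau_n(\beta)\le\tau(\beta)+(1+\epsilon/2)\psi\quad\text{for all }\beta\text{ supported on a weak set.} \tag{S.11}$$

For weak $J$, maximal coupling given $\widetilde Y$ provides $\mathbf X_J^*$, independent of $\widetilde Y$, with $\Pr(\mathbf X_J^*\ne\mathbf X_J)\le\eta$. Do this independently for each subject, and compute $\tau_{n,J}^\circ(\beta)$ from the pairs $(\widetilde Y_i,\mathbf X_{iJ}^*)$.

Merging groups of responses cannot increase $\psi_n$, because $\Gamma_{a+b}\ge\Gamma_a+\Gamma_b$. Apply Lemma 2 with $\ell=(1+\epsilon/8)n\alpha_n$, sum over $J$, and use Lemma 1. With probability tending to one, $\tau_{n,J}^\circ\le(1+\epsilon/4)\psi$ for all weak $J$.

The difference $\tau_n(\beta)-\tau_{n,J}^\circ(\beta)$ is a U-statistic with mean $\tau(\beta)$. Its kernel $h_\beta$ is bounded by $2$, and vanishes for all $\beta$ outside an event of probability at most $3\eta$. Let $D_J$ be the supremum of the centered difference over $\beta$ supported on $J$, and let $m=\lfloor n/2\rfloor$. Hoeffding's representation as an average of sums over $m$ disjoint pairs, followed by symmetrization, gives

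$$Ee^{umD_J}\le E\exp\Big(2u\sup_\beta\sum_{i\le m}\sigma_ih_{\beta,i}\Big),\qquad u>0,$$

where the $\sigma_i$ are independent random signs and $h_{\beta,i}$ is the kernel at the $i$th pair.

Given the data, the supremum has mean at most $K\sqrt{km}$, by the VC entropy bound and Dudley's inequality. It depends only on the $N$ signs whose pairs fall in the exceptional event, and changes by at most $4$ with each. As $N$ is binomial with success probability at most $3\eta$, the bounded differences inequality yields

$$Ee^{umD_J}\le e^{Ku\sqrt{km}}Ee^{8u^2N}\le\exp\{Ku\sqrt{km}+3\eta m(e^{8u^2}-1)\}.$$

Thus, except with probability $e^{-2n\alpha_n}$,

$$D_J\le K\sqrt{k/n}+\{3\eta(e^{8u^2}-1)+6\alpha_n\}/u.$$

Take $u=u_0\sqrt{\alpha_n}$ with $u_0$ large, and then take $\eta$ small. Since $\alpha_n$ is bounded and $\psi\asymp\sqrt{\alpha_n}$, the right side is eventually at most $\epsilon\psi/4$. Summing over the $e^{(1+o(1))n\alpha_n}$ sets $J$ proves (S.11).

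*Step 2: other sets.* Suppose $J$ is not weak. Then for some value $r$, the function $q=\Pr(\widetilde Y>r\mid\mathbf X_J)$ satisfies $E|q-Eq|\ge\eta/L$. For independent or normal covariates, $\mathbf X^T\beta_0=\mathbf X^Tb+\xi$, where $b$ is supported on $J$ and $\xi$ is independent of $\mathbf X_J$. So the law of $Y$ given $\mathbf X_J$ is a stochastically nondecreasing function of $\mathbf X^Tb$.

Let $Y_1,Y_2$ be independent, with quantile functions $Q_1\ge Q_2$. For all $u,v$,

$$\operatorname{sgn}\{Q_1(u)-Q_2(v)\}+\operatorname{sgn}\{Q_1(v)-Q_2(u)\}\ge0.$$

Indeed, for $u\ge v$ the first term is nonnegative, and if it is zero then all four quantiles agree. Suppose the two laws give probabilities differing by $\delta$ to an upper half-line. Then the sum equals $2$ for all $u,v$ in an interval of length $\delta$, so $E\operatorname{sgn}(Y_1-Y_2)\ge\delta^2$. Applying this given $\mathbf X_J,\mathbf X_J'$ yields

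$$\tau(b)\ge E(q-q')^2\ge2\eta^2/L^2.$$

*Step 3: conclusion.* Write $\tau_J^*$ for the supremum of $\tau$ over vectors supported on $J$. It is nonnegative. The first-stage sample has size $n-n'\sim n$, and its maximized concordance is at least $\tau^*-O_p(n^{-1/2})$. By Steps 1 and 2 for that sample, with probability tending to one,

$$\tau_{\widehat J}^*\ge\min\{\tau^*-(1+3\epsilon/4)\psi,\ 2\eta^2/L^2\}\ge c\tau^*.$$

Given $\widehat J$, Hoeffding's representation and the VC bound show that the expected loss from refitting is at most $K\sqrt{k/n'}=o(\psi)$. The result follows. ∎

### S6. Proof of Theorem 6

Take $f_t$ from (S.4), with $\alpha=\alpha_n$ and with $\epsilon/2$ in place of $\epsilon$. Take the weights $a$ of Lemma 4 that make all increments equal. Let $Q$ be the law of $n$ independent copies of $(Y,W_1,\dots,W_k)$ in that lemma.

Under $Q$, given the responses and the first $j-1$ columns, column $j$ has density $G_j$ with respect to its null law, where $G_j$ is the product over subjects of $r=f_{[j]}/f_{[j-1]}$. We have $r\le e^{4t_0}$. Under the law with density $f_{[j-1]}$, the variable $r$ has mean one and $E(r\log r)=I(f_t)/k$. Put $M=\lfloor p/k\rfloor$ and $N=M^{1-\epsilon/8}$. For small $\lambda$ and large $n$, (S.8) gives $E_QG_j^\lambda\le M^{\lambda(1-\epsilon/4)}$. Hence $Q(G_j>N)\le M^{-\lambda\epsilon/8}$.

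Form $k$ blocks of $M$ columns. In block $j$, accept each column in turn with probability $\min(1,G_j/N)$, and stop at the first acceptance. If the last column is reached, keep it. Give the $j$th kept column the coefficient $a_j$.

Let $e_j$ be the conditional $Q$-probability that $G_j>N$, given the past. An accepted column has density proportional to $\min(G_j,N)$, so its law is within $e_j$ of the target in total variation. Each trial succeeds with probability at least $(1-e_j)/N$. All $M$ trials therefore fail with probability at most $2e_j+e^{-M/(2N)}$. Coupling the steps successively, the law of the responses and kept columns differs from $Q$ in total variation by at most

$$k\{3M^{-\lambda\epsilon/8}+e^{-M/(2N)}\}\to0.$$

Under $Q$, the sample concordance of the weighted sum is $\tau_{(t)}+O_p(n^{-1/2})$. Now (S.4) completes the proof. ∎
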